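# Tunnel Following by Cars and Trailers at Small Clearance: A Forward-Only Reference Squares the Time Spent in Tight Bends

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines the cost of keeping a robot within a distance $\rho$ of a reference point that may only move forward along a path. We consider kinematic cars with $m-2\ge 0$ on-axle trailers, bounded steering rate and joint limits below $90^\circ$, where the robot position is the midpoint of the last axle. On a $C^3$ path that somewhere bends more tightly than the robot can turn, the minimum travel time is shown to be of order $\rho^{1-m}$ as $\rho\to0$. If the reference may retreat, which is equally safe, the order is $\rho^{(1-m)/2}$. Both leading constants are found exactly. We also prove that these robots have no backup controller that approaches every nearby point without first moving away from it. Finally, we give the exact small-$\rho$ asymptotics of the largest speed at which an unpredictable reference can be tracked.

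## I. Introduction

A convenient way to separate collision avoidance from robot dynamics is to plan a path with clearance $\rho$ and keep the robot within $\rho$ of a reference point on it. Dahlin and Karayiannidis [1] use this principle to obtain convergence guarantees among intersecting obstacles. Their Model Predictive Controller (MPC) moves the reference forward only and enforces a minimum initial advance. When that advance is infeasible, a stabilizing backup controller (SBC) takes over. The scheme is formulated for general dynamics and demonstrated on a unicycle.

A unicycle turns on the spot, so the shape of the path matters little to it. A car has to shuffle back and forth wherever the path is too tight. Safety would not suffer if the reference followed the car backward, and so the forward-only rule is a design choice. In this work we ask what that choice costs, and what remains of the backup controller and the enforced advance for robots that cannot turn on the spot.

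### A. Related Work

Treating the path parameter as a monotone controller state is standard in path-following MPC [2], and a tunnel constraint is added in [3]. Geometrically, a forward-only reference bounds the Fréchet distance between the travelled and the planned curve, whereas a reversible one bounds the weak Fréchet distance [4].

The effort needed to approximate an inadmissible path has been studied since [5]. Jean [6] determined its order for sub-Riemannian tubes in the full state space. Exact constants and optimal oscillating controls are known for several classes of systems, including chained ones [7], [8]. For equiregular driftless systems and paths of constant bracket level, staying in such a tube and staying near a point moving along the path have the *same* order of cost [9, Thm. 1.1]. Those results constrain the whole state. The tunnel in [1] constrains only the position, and we show that the two orders then separate.

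Arbitrary references can be tracked to any accuracy by transverse functions [10]. The worst-case tracking error under input bounds is the subject of surveillance-evasion games [11], and is computed numerically for low-dimensional models in [12]. We obtain its exact asymptotics for any number of trailers.

Our coordinates come from the flatness of trailer systems [13]. Steering by a Chebyshev polynomial of the driven distance is implicit in the sinusoidal inputs of [14], and the extremal properties that we use are classical [15].

### B. Contribution

For the robots of Section III, the contributions are:

- Exact asymptotics, as $\rho\to0$, of the minimum time to follow a $C^3$ path with a forward-only and with a reversible reference. If the path exceeds the robot's curvature limit somewhere, the first time is of the order of the square of the second.
- A proof that no car, with or without trailers, has an SBC.
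- Exact asymptotics of the largest reference speed that can be tracked without preview, together with a controller that approaches it and needs no backup mode.

The exponents for the forward-only and the unpredictable reference are those that bracket counting suggests. To our knowledge, the square-root law for the reversible reference and all three constants are new.

## II. Preliminaries

### A. Notation

Let $\mathbf t(\psi)=(\cos\psi,\sin\psi)$, $\mathbf n(\psi)=(-\sin\psi,\cos\psi)$ and $a_+=\max(a,0)$. Angles are real-valued and continuous in time. The closed ball of radius $\rho$ about $r$ is $\mathbb B[r,\rho]$. Vector fields act on functions by differentiation. Constants in $O(\cdot)$ may depend on the robot, the path and parameters declared fixed, but never on $\rho$. We write
$$C_n=2^{n-1}n!.$$

### B. Tunnels and Backup Controllers

Let $\mathcal F$ be the free space. A point $r$ has *clearance* $\rho$ if $\mathbb B[r,\rho]\subset\mathcal F$, and any robot position $p$ with $\|p-r\|\le\rho$ is then collision-free. An SBC in the sense of [1] is a control law that, for a fixed point $r$, drives $p$ to $r$ without ever letting $\|p-r\|$ exceed its initial value.

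### C. Chebyshev Polynomials

For $n\ge1$, let $P_n$ be the monic polynomial with $P_n(\cos\vartheta)=2^{1-n}\cos n\vartheta$. We use two facts [15].

**(P1)** On $[-1,1]$ we have $|P_n|\le2^{1-n}$, and $P_n(\cos(j\pi/n))=(-1)^j2^{1-n}$. The difference $P_n(\xi)-\xi^n$ has degree at most $n-2$.

**(P2)** On an interval of length $a$, a $C^n$ function $g$ differs from its Chebyshev interpolant of degree at most $n-1$ by at most $2(a/4)^n\max|g^{(n)}|/n!$.

## III. Problem Formulation

Consider a robot with state $x=(p,\psi,\phi_1,\dots,\phi_{m-1})$ and position $h(x)=p\in\mathbb R^2$. With $\psi_j=\psi+\phi_1+\dots+\phi_j$ and link lengths $l_j>0$, its dynamics are
$$
\dot p=v\,\mathbf t(\psi),\qquad 
\dot\psi_{j-1}=\frac{v\tan\phi_j}{l_j\cos\phi_1\cdots\cos\phi_{j-1}}\quad(1\le j<m),\qquad 
\dot\phi_{m-1}=\omega. \tag{1}
$$
The case $m=2$ is the car, and $m>2$ is the car with $m-2$ trailers. For $m=1$ we take the unicycle, $\dot\psi=\omega$. A motion is *admissible* if
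$$v^{\min}\le v\le v^{\max},\qquad|\omega|\le\omega^{\max},\qquad|\phi_j|\le\bar\phi_j,$$
where $v^{\min}<0<v^{\max}$, $\omega^{\max}>0$ and $0<\bar\phi_j<\pi/2$. Define
$$
b(x)=\prod_{j=1}^{m-1}\frac1{l_j\cos^{m+1-j}\phi_j},\qquad 
\sigma=\omega^{\max}\prod_{j=1}^{m-1}\frac1{l_j\cos^{m+1-j}\bar\phi_j},\qquad 
\bar k=\frac{\tan\bar\phi_1}{l_1}. \tag{2}
$$
Thus $|b\omega|\le\sigma$, and for $m\ge2$ the robot's curvature limit is $\bar k$.

The path is a $C^3$ curve $\gamma:[0,\theta^g]\to\mathbb R^2$, parametrized by arc length, with tangent angle $\alpha$ and curvature $k=\alpha'$. Fix a bound $w^{\max}>0$ on the reference speed.

**Problem 1 (Known path).** Consider admissible motions from any initial state, together with Lipschitz functions $\theta:[0,T]\to[0,\theta^g]$, such that
$$\theta(0)=0,\qquad\theta(T)=\theta^g,\qquad\|p(t)-\gamma(\theta(t))\|\le\rho\ \ \text{for all }t.$$
Find the infimum $T_{\rm f}(\rho)$ of $T$ when $0\le\dot\theta\le w^{\max}$, and the infimum $T_{\rm r}(\rho)$ when $|\dot\theta|\le w^{\max}$.

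**Problem 2 (Unpredictable reference).** A *causal controller* assigns an admissible motion to each reference $r(\cdot)$, so that the motion on $[0,t]$ depends only on $r$ on $[0,t]$. It may choose the initial state. Find the supremum $w^\star(\rho)$ of the speeds $w$ for which some causal controller keeps $\|p(t)-r(t)\|\le\rho$ for all $t\ge0$ and all $w$-Lipschitz $r$.

**Remark 1.** As in [1], the robot body is accounted for by inflating the obstacles, and the driving speed may change instantaneously. It matters that $p$ lies on the last axle. Other choices of position are not covered.

## IV. Steering at Small Clearance

### A. Foot Coordinates

Write (1) as $\dot x=vF+\omega G$, and let $\Phi_s$ be the flow of $F$. The unit-speed curve $s\mapsto h(\Phi_sx)$ is the *track* of $x$. It is the curve that the robot would trace with its steering frozen.

Put $z_1=\psi$ and $z_{i+1}=Fz_i$. Then $z_2$ is the curvature of the track, and $z_3,z_4,\dots$ are its derivatives. By induction from (1), for $1\le j<m$ the function $z_{j+1}$ depends only on $\phi_1,\dots,\phi_j$, and
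$$\frac{\partial z_{j+1}}{\partial\phi_j}=\prod_{i\le j}\frac1{l_i\cos^2\phi_i\,\cos\phi_1\cdots\cos\phi_{i-1}}>0 .$$
Hence $(p,z_1,\dots,z_m)$ are coordinates, and
$$Gz_i=0\quad(i<m),\qquad Gz_m=b. \tag{3}$$

Let $r$ be a point at a small distance $e=\|p-r\|$. Let $y=\Phi_sx$, with $s$ near zero, be the state whose position is locally closest to $r$. The *foot coordinates* of $x$ relative to $r$ are $s$ and $\zeta_0,\dots,\zeta_m$, where
$$\zeta_i=z_i(y)\quad(i\ge1),\qquad h(y)=r+\zeta_0\,\mathbf n(\zeta_1).$$
For fixed $r$, driving without steering changes only $s$. The effect of steering is a power of $s$, as stated next.

**Lemma 1 (Foot dynamics).** *Along any admissible motion and Lipschitz reference with $e$ sufficiently small, almost everywhere,*
$$e^2=\zeta_0^2+(1+O(e))s^2, \tag{4}$$
$$\dot\zeta_0=b\omega\frac{s^m}{m!}-\mathbf n(\zeta_1)\cdot\dot r+O(|s|^{m+1}), \tag{5}$$
$$\dot\zeta_i=b\omega\frac{s^{m-i}}{(m-i)!}+z_{i+1}(y)\,\mathbf t(\zeta_1)\cdot\dot r+O(e^{m-i+1}+e\|\dot r\|),\quad1\le i\le m. \tag{6}$$
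*If $\dot r=0$, then $\dot s=-v+O(e^m)$.*

*Proof:* See Appendix A.

### B. Backup Controllers

An SBC for the unicycle is given in [1]. No other robot of the form (1) has one, even if the controller may be discontinuous or use memory.

**Proposition 1 (No SBC).** *Let $m\ge2$ and $r=p(0)+d\,\mathbf n(\psi(0))$, with $d>0$ sufficiently small. Every admissible motion with $\|p(t)-r\|\le d$ for all $t$ satisfies $\|p(t)-r\|=d$ for all $t$.*

*Proof.* Let $U=d^2-\zeta_0^2$, so that $U(0)=0$. By (4), $0\le s^2\le2U$. By (5) and $m\ge2$, $|\dot\zeta_0|=O(s^2)$, and hence $|\dot U|=O(U)$. Grönwall's inequality gives $U\equiv0$. Therefore $e\ge|\zeta_0|=d$. ∎

### C. A Shuffling Maneuver

All our constructions use one maneuver. The robot stops at $m+1$ points of its track within a distance $a$, and steers at each of them.

**Lemma 2 (Shuffle).** *Fix $n\in\{m-1,m\}$ with $n\ge1$, a speed $v_0>0$, and a compact set of joint angles strictly inside the limits. There is $\epsilon_0>0$ with the following property. Let $x'$ have joint angles in that set, and let $0<a\le\epsilon_0$. Suppose that the foot coordinates of $x$ relative to $h(x')$ satisfy $|s|\le a$ and $\|D\|\le\epsilon_0$, where*
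$$D_0=-\frac{\zeta_0}{a^m},\qquad D_i=\frac{z_i(x')-\zeta_i}{a^{m-i}}\quad(1\le i\le m).$$
*Then an admissible motion with $|v|\le v_0$ leads from $x$ to $x'$ in time at most*
$$\frac{C_n|D_{m-n}|}{\omega^{\max}b(x')}+O\Big(a+\|D\|^2+\sum_{i\ne m-n}|D_i|\Big). \tag{7}$$
*Throughout the motion, $p$ is within $O(\|D\|a^m)$ of the arc $\{h(\Phi_sx'):|s|\le a\}$.*

*Proof:* See Appendix B.

## V. Following a Known Path

The following theorem answers Problem 1 to leading order.

**Theorem 1 (Cost of a forward-only reference).** *For every robot (1) with $m\ge2$ and every $C^3$ path,*
$$\lim_{\rho\to0}\rho^{m-1}\,T_{\rm f}(\rho)=\frac{2^{m-2}(m-1)!}{\sigma}\int_0^{\theta^g}(|k|-\bar k)_+\,d\theta, \tag{8}$$
$$\lim_{\rho\to0}\rho^{(m-1)/2}\,T_{\rm r}(\rho)=\frac{(m-1)!}{2\sigma}\int_0^{\theta^g}(|k|-\bar k)_+^{(m+1)/2}\,d\theta. \tag{9}$$
*In particular, if $|k|>\bar k$ somewhere, then $T_{\rm f}(\rho)/T_{\rm r}(\rho)^2$ has a finite positive limit.*

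*Proof:* See Appendix C for the upper bounds, and Appendices D and E for the lower bounds.

The mechanism can be read from (7). Strokes of half-length $a$ rotate the robot at the rate $\sigma a^{m-1}/C_{m-1}$. A forward-only reference restricts repeated strokes to $a\approx\rho$. With a reversible reference and excess curvature $\delta=|k|-\bar k$, a stroke can touch the inner wall of the tunnel at its middle and the outer wall at both ends. This gives $a\approx2\sqrt{\rho/\delta}$.

The lower bounds show that no other strategy does better. For (9), this includes strategies in which the robot crosses the tunnel obliquely, so that its track leaves the tunnel and re-enters it.

## VI. Following an Unpredictable Reference

In a changing environment the path may be replaced at any time. The advance that can safely be enforced is then governed by Problem 2.

**Theorem 2 (Largest trackable speed).** *For every robot (1) with $m\ge1$,*
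$$\lim_{\rho\to0}\frac{w^\star(\rho)}{\rho^m}=\frac{\sigma}{2^{m-1}m!}. \tag{10}$$

*Proof:* See Appendix F.

The controller in the proof samples the reference with period $\sqrt\rho$ and shuffles to the latest sample. It therefore gives a navigation guarantee without an SBC.

**Corollary 1 (Safety and convergence).** *Fix $0<\lambda<1$, and let $\rho$ be sufficiently small. Suppose that a planner supplies a reference with speed at most $\lambda\sigma\rho^m/C_m$ and with clearance $\rho$ in $\mathcal F(t)$ at every time $t$. Then the controller of Appendix F, started from its prescribed state at $r(0)$, is collision-free. If the reference comes to rest at the goal, the robot reaches the goal at most $2\sqrt\rho$ time units later.*

The speed cannot be raised by any fixed factor beyond $\sigma\rho^m/C_m$. By Theorem 2, for small $\rho$ every causal controller would then leave the moving free space $\mathcal F(t)=\mathbb B[r(t),\rho]$ for some reference.

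## VII. Examples

Table I lists the leading terms for a circular bend of length $L$ and excess curvature $\delta>0$. The ratio of the two travel times is asymptotic to $(2/\sqrt{\delta\rho})^{m-1}$.

**Table I. Leading terms as $\rho\to0$**

| Robot | $T_{\rm f}$ | $T_{\rm r}$ | $w^\star$ |
|---|---|---|---|
| Car | $L\delta/(\sigma\rho)$ | $L\delta^{3/2}/(2\sigma\rho^{1/2})$ | $\sigma\rho^2/4$ |
| Car, one trailer | $4L\delta/(\sigma\rho^2)$ | $L\delta^2/(\sigma\rho)$ | $\sigma\rho^3/24$ |
| Car, two trailers | $24L\delta/(\sigma\rho^3)$ | $3L\delta^{5/2}/(\sigma\rho^{3/2})$ | $\sigma\rho^4/192$ |

As an illustration, take $l_j=1$ m, $\bar\phi_j=45^\circ$, $\omega^{\max}=1$ rad/s, a half circle of radius $0.5$ m, and $\rho=1$ cm. For the car, the leading terms are about $79$ s with a forward-only reference and $4$ s with a reversible one. With one trailer they are about $3$ hours and $28$ s. These figures evaluate the asymptotic formulas and are not simulation results.

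## VIII. Conclusion

This article determined the small-clearance limits of tunnel following for cars and on-axle trailers. In bends that exceed the curvature limit, the forward-only rule squares the order of the travel time. The motions that avoid this penalty let the reference retreat by only $O(\sqrt\rho)$. This suggests that a tunnel-following MPC should keep a monotone progress variable but allow the reference to lag behind it.

The results are asymptotic and kinematic. They assign no cost to a change of driving direction, and they do not give the order of the travel time on paths with $|k|\le\bar k$ everywhere.

## Appendix

### A. Proof of Lemma 1

All estimates are uniform, because the joint angles range over a compact set and (1) is invariant under rigid motions. The function $s\mapsto\|h(\Phi_sx)-r\|^2$ has second derivative $2+O(\|h(\Phi_sx)-r\|)$. It therefore has a unique minimizer near zero, which depends smoothly on $(x,r)$. Taylor's formula at the minimizer gives (4).

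For $1\le j\le m$, the vector $F^jh$ depends only on $z_1,\dots,z_j$, and its derivative with respect to $z_j$ is $\mathbf n(\psi)$. Also $F^jz_i=z_{i+j}$. Expanding in $s$ and using (3) gives
$$G(h\circ\Phi_s)=b\frac{s^m}{m!}\mathbf n(\psi)+O(|s|^{m+1}),\qquad G(z_i\circ\Phi_s)=b\frac{s^{m-i}}{(m-i)!}+O(|s|^{m-i+1}), \tag{11}$$
$$\partial(h\circ\Phi_s)/\partial z_i=O(|s|^i). \tag{12}$$

Let $\Lambda=v+\dot s$. For any smooth $g$,
$$\frac d{dt}g(y)=\Lambda\,(Fg)(y)+\omega\,G(g\circ\Phi_s)(x).$$
Apply this to $g=h$, and compare with
$$\frac d{dt}h(y)=\dot r+\dot\zeta_0\mathbf n(\zeta_1)-\zeta_0\dot\zeta_1\mathbf t(\zeta_1).$$
Since $\psi=\zeta_1+O(|s|)$, the normal component is (5). The tangential component is
$$\Lambda=\mathbf t(\zeta_1)\cdot\dot r-\zeta_0\dot\zeta_1+O(|s|^{m+1}).$$
Taking $g=z_1$ gives $\dot\zeta_1=\Lambda z_2(y)+O(|s|^{m-1})$, so
$$\Lambda=(1+O(e))\,\mathbf t(\zeta_1)\cdot\dot r+O(e^m).$$
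This proves the statement about $\dot s$. Taking $g=z_i$ proves (6). ∎

### B. Proof of Lemma 2

*Step 1 (Linear problem).* Let $\xi_j=\cos(j\pi/n)$ for $0\le j\le n$. If $n=m-1$, add one further node $\xi_m\in(-1,1)$, distinct from the others. The matrix $M_{ij}=\xi_j^{m-i}/(m-i)!$, $0\le i,j\le m$, is invertible.

Define the divided-difference weights
$$\nu_j=\prod_{i\le n,\ i\ne j}(\xi_j-\xi_i)^{-1}\quad(j\le n),$$
and give the extra node weight zero. The sum $\sum_j\nu_j\xi_j^i$ equals $0$ for $i<n$ and $1$ for $i=n$. For $i=n+1$ it equals $\sum_{j\le n}\xi_j=0$. Thus $M(n!\,\nu)$ is the unit vector with index $m-n$.

The sign of $\nu_j$ is $(-1)^j$. By (P1), $2^{1-n}\|\nu\|_1=\sum_j\nu_jP_n(\xi_j)=1$. Consequently,
$$\|M^{-1}D\|_1\le C_n|D_{m-n}|+O\Big(\sum_{i\ne m-n}|D_i|\Big). \tag{13}$$

*Step 2 (Maneuver).* Hold $r=h(x')$ fixed, and take $\mu\in\mathbb R^{m+1}$ with $\|\mu\|\le2\|M^{-1}\|\|D\|$. For $j=0,\dots,m$, drive without steering until $s=a\xi_j$. Then stand still and apply $\omega=\omega^{\max}\operatorname{sgn}\mu_j$ for the time $|\mu_j|/(\omega^{\max}b(x'))$. Finally, drive to $s=0$.

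The total driving time is $O(a)$, and the total steering time is $O(\|D\|)$. As long as $e\le3a$, Lemma 1 shows that $\zeta_i$ changes by $O(\|D\|a^{m-i})$. It also shows that $s$ drifts by $O(\|D\|a^m)$ during steering. For small $\epsilon_0$, (4) then gives $e\le2a$, so these estimates hold throughout. The state stays within $O(a+\|D\|)$ of $x'$, and the joint limits are respected.

*Step 3 (Exact arrival).* By (5) and (6), the changes of $\zeta_i/a^{m-i}$ form the vector $M\mu+E(\mu)$, where $E$ is continuous and $E=O((a+\|D\|)\|D\|)$. For small $\epsilon_0$, the map $\mu\mapsto M^{-1}(D-E(\mu))$ sends the chosen ball into itself. By Brouwer's theorem it has a fixed point.

For this $\mu$ the final state is $x'$, and (13) gives (7). The bound on the position follows from (12) and the estimates in Step 2. ∎

### C. Proof of the Upper Bounds in Theorem 1

Fix $\beta\in(0,1)$.

*Step 1 (Waypoints).* Let $\hat k(\theta)$ be $k(\theta)$ clipped to $[-(1-\beta)\bar k,(1-\beta)\bar k]$, and put $\delta=k-\hat k$. Choose the joint angles
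$$\hat\phi_1=\arctan(l_1\hat k),\qquad\hat\phi_j=(1-\beta)\bar\phi_j\quad(j\ge2).$$
Wherever $\delta\ne0$, the value of $\omega^{\max}b$ at these angles is a constant $\sigma_\beta$, and $\sigma_\beta\to\sigma$ as $\beta\to0$.

Define a stroke $a(\theta)$ and an offset $d(\theta)$ by
$$
\text{forward: }\ a=(1-\beta)\rho,\ \ d=0;\qquad\quad
\text{reversible: }\ a=2\sqrt{\frac{\rho}{|\delta|+\beta}},\ \ d=\frac{\rho\,\delta}{|\delta|+\beta}.
$$
In both cases, $d$ and its Lipschitz constant are $O(a^2)$. The waypoints are the states
$$\hat x(\theta)=\big(\gamma+d\,\mathbf n(\alpha),\ \alpha,\ \hat\phi\big).$$
They are spaced by $\ell=\theta_{j+1}-\theta_j=a(\theta_j)^{m-1/2}$, except that the last step may be shorter.

*Step 2 (Time).* Apply Lemma 2 with $n=m-1$, $x=\hat x(\theta_j)$, $x'=\hat x(\theta_{j+1})$ and $a=a(\theta_{j+1})$. The stroke changes by a factor $1+O(\ell)$ over one step.

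We have $h(x')-h(x)=\ell\,\mathbf t(\alpha(\theta_j))+O(\ell^2+a^2\ell)$. Hence $s-\ell$ and $\zeta_0$ are both $O(\ell^2+a^2\ell)$. The track has curvature $\hat k$ and the path has curvature $k$, so
$$z_1(x')-\zeta_1=\delta\ell+O(\ell^2+a^2\ell).$$
For $i\ge2$ we have $z_i(x')-\zeta_i=O(\ell)$. Since $m\ge2$, it follows that
$$D_1=\delta\ell a^{1-m}+O(a),\qquad D_i=O(a)\ \ (i\ne1),\qquad\|D\|=O(\sqrt a).$$
By (7), a full step takes at most $\ell a^{1-m}\big(C_{m-1}|\delta|/\sigma_\beta+O(\sqrt a)\big)$. The total time is therefore at most
$$\frac{C_{m-1}}{\sigma_\beta}\int_0^{\theta^g}|\delta|\,a^{1-m}\,d\theta+o(\max a^{1-m}). \tag{14}$$

*Step 3 (Clearance).* In the forward case, let the waypoints run from $0$ to $\theta^g$. Before each shuffle, advance the reference to $\theta_{j+1}$ while the robot waits. The waiting adds $O(1)$ time in total. During the shuffle, the distance to the reference is at most $a+o(\rho)<\rho$.

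In the reversible case, choose the first and last waypoints by $\theta_0=a(\theta_0)$ and $\theta_N+a(\theta_N)=\theta^g$. The Lipschitz constant of $a$ is $O(\sqrt\rho)$, so $[\theta_j-a,\theta_j+a]\subset[0,\theta^g]$ for every waypoint. For $|s|\le a$,
$$h(\Phi_s\hat x(\theta))-\gamma(\theta+s)=\big(d-\tfrac12\delta s^2\big)\,\mathbf n(\alpha(\theta))+O(a^3).$$
Since $\delta a^2/2=2d$, the coefficient has modulus at most $|d|$. The ratio $|d|/\rho$ is bounded away from $1$, and the shuffle adds a deviation of only $o(\rho)$.

Start at $\Phi_{-a}\hat x(\theta_0)$ and finish at $\Phi_a\hat x(\theta_N)$, covering the two end pieces by driving without steering. Let $\theta(t)$ be the parameter of the locally nearest path point, with a short wait at each end to join it to $0$ and $\theta^g$. Driving at speed at most $w^{\max}/2$ ensures $|\dot\theta|\le w^{\max}$, and the distance stays below $\rho$.

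Substitute the two choices of $a$ into (14). Letting $\rho\to0$ and then $\beta\to0$ gives the upper bounds in (8) and (9). ∎

### D. Proof of the Lower Bound in (8)

*Step 1 (Rate bounds).* This step holds for any Lipschitz reference with $e\le\rho$, and is used again in Appendix F. Let $n\in\{m-1,m\}$ with $n\ge1$. Write $P_n(\xi)=\sum_j\pi_j\xi^j$ and define
$$W_n=\sum_{j=0}^n\pi_j\frac{j!}{n!}\,\rho^{n-j}\zeta_{m-j}.$$
Since $\pi_{n-1}=0$ and $\zeta_2,\dots,\zeta_m$ are bounded, $W_n=\zeta_{m-n}+O(\rho^2)$.

By Lemma 1, the leading steering terms in $\dot W_n$ sum to $b\omega\rho^nP_n(s/\rho)/n!$. By (4), $|s|\le\rho+O(\rho^2)$. Hence (P1) gives
$$\dot W_m\le\frac{\sigma\rho^m}{C_m}-\mathbf n(\zeta_1)\cdot\dot r+O(\rho^{m+1}+\rho\|\dot r\|). \tag{15}$$
For $m\ge2$ we also have $|\zeta_2|\le\bar k+O(\rho)$, and so
$$|\dot W_{m-1}|\le\frac{\sigma\rho^{m-1}}{C_{m-1}}+\bar k\|\dot r\|+O(\rho^m+\rho\|\dot r\|). \tag{16}$$

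*Step 2 (Alignment).* It suffices to consider motions of duration $T=O(\rho^{1-m})$. Put $r=\gamma(\theta)$ and $\chi=\zeta_1-\alpha(\theta)$. Then (5) reads $\dot\zeta_0=\dot\theta\sin\chi+O(\rho^m)$. Since $|\zeta_0|\le\rho$, we get $\int\dot\theta\sin\chi\,dt=O(\rho)$ over every time interval.

Now $\dot\theta\ge0$ and $\chi$ is continuous. Whenever $\theta$ advances by $\sqrt\rho$, there is therefore an instant at which $|\sin\chi|=O(\sqrt\rho)$.

*Step 3 (Summation).* Fix a partition $0=\theta_0<\dots<\theta_N=\theta^g$ with $\int|k|\,d\theta<\pi/2$ on each piece. By Step 2, there are increasing times $t_j$ with $\theta(t_j)=\theta_j+o(1)$ and $\sin\chi(t_j)=o(1)$.

Between $t_j$ and $t_{j+1}$, the angle $\zeta_1$ changes by $\int_{\theta_j}^{\theta_{j+1}}k\,d\theta+o(1)$ modulo $\pi$. The modulus of the change is thus at least $|\int k\,d\theta|-o(1)$. Integrating (16) yields
$$\frac{\sigma\rho^{m-1}}{C_{m-1}}(t_{j+1}-t_j)\ge\Big(\Big|\int_{\theta_j}^{\theta_{j+1}}k\,d\theta\Big|-\bar k(\theta_{j+1}-\theta_j)\Big)_+-o(1).$$
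Sum over $j$, let $\rho\to0$, and refine the partition. ∎

### E. Proof of the Lower Bound in (9)

Fix $\beta>0$, $H>1$ and a large $K$. Put $\varepsilon=\sqrt\rho$ and
$$B(\delta)=2\sqrt{H/\delta},\qquad V(\delta)=\frac{2^{2-m}B(\delta)^{m-1}}{\delta\,(m-1)!}=\frac{2H^{(m-1)/2}}{(m-1)!\,\delta^{(m+1)/2}}.$$
Divide the path into windows with endpoints $\theta_j=jK\varepsilon$. Let $J_j$ be the time interval that ends at the first visit of $\theta$ to $\theta_{j+1}$ and begins at the last preceding visit to $\theta_j$. These intervals have disjoint interiors, and $\theta$ stays in the $j$th window during $J_j$.

Consider a window with $\delta_j:=|k(\theta_j)|-\bar k\ge\beta$, and let $\tau=\sigma\varepsilon^{m-2}|J_j|$. We show that, uniformly over such windows,
$$V(\delta_j)\,\tau\ge K-2B(\beta)-o(1). \tag{17}$$
We may assume $\tau\le K/V(\delta_j)$, so that $\tau=O(1)$.

*Step 1 (Reduction to parabolas).* Use foot coordinates relative to the fixed point $r=\gamma(\theta_j)$. Then $e=O(\varepsilon)$ on $J_j$. Rescale time so that $J_j=[0,\tau]$. Put $q=-s/\varepsilon=O(1)$ and $\tilde\omega=b\omega/\sigma\in[-1,1]$. Lemma 1 becomes
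$$\frac d{dt}\big(\varepsilon^{i-2}\zeta_i\big)=\tilde\omega\,\frac{(-q)^{m-i}}{(m-i)!}+O(\varepsilon),\qquad0\le i\le m. \tag{18}$$
The coordinates $\zeta_i$ with $i\ge3$ are bounded. Hence, over any subinterval and for any polynomial $P$ with bounded coefficients and degree at most $m-3$,
$$\int\tilde\omega\,P(q)\,dt=O(\varepsilon). \tag{19}$$

Initially $e\le\varepsilon^2$, so $q(0)=O(\varepsilon)$. By (18), $\zeta_0=O(\varepsilon^2)$ throughout, and $\zeta_1$ varies by $O(\varepsilon)$. Furthermore,
$$p-r=\varepsilon q\,\mathbf t(\zeta_1)+\big(\zeta_0+\tfrac12\zeta_2\varepsilon^2q^2\big)\mathbf n(\zeta_1)+O(\varepsilon^3). \tag{20}$$
At time $\tau$ the left side equals $K\varepsilon\,\mathbf t(\alpha(\theta_j))+O(\varepsilon^2)$. It follows that $|q(\tau)|=K+O(\varepsilon)$ and $\mathbf t(\zeta_1)=\pm\mathbf t(\alpha(\theta_j))+O(\varepsilon)$.

The model is invariant under rigid motions and reflections. We may therefore assume that $r=0$, that $\zeta_1=O(\varepsilon)$, and that the window lies on the graph of a function $|k(\theta_j)|\xi^2/2+O(|\xi|^3)$. The scaled gap between path and track is the quadratic
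$$Q_t(\xi)=\tfrac12\big(|k(\theta_j)|-\zeta_2\big)\xi^2-\varepsilon^{-1}\zeta_1\xi-\varepsilon^{-2}\zeta_0 .$$
Its coefficients are bounded and uniformly Lipschitz in $t$. The tunnel constraint, (20) and the joint limit give
$$|Q_t(q(t))|\le1+O(\varepsilon),\qquad Q_t''\ge\delta_j-O(\varepsilon). \tag{21}$$
By (18) and (19), its increment over any subinterval satisfies, coefficient by coefficient,
$$\Delta Q(\xi)=-\int\tilde\omega\,\frac{(\xi-q)^m}{m!}\,dt+O(\varepsilon). \tag{22}$$

*Step 2 (A progress variable).* Write $Q_t(\xi)=A+\delta(\xi-c)^2/2$ and $B=B(\delta)$. By (21), $A<H$. Let $R=\sqrt{2(H-A)/\delta}$, so that $Q_t(c\pm R)=H$. Define
$$\Psi=c+\operatorname{sgn}(q-c)\,(R-B)_+ .$$

If $R\le B$, the set $\{|Q_t|<H\}$ lies in $[c-B,c+B]$. If $R\ge B$, then
$$Q_t(c\pm(R-B))=H-\delta RB+\tfrac12\delta B^2\le-H .$$
In that case the set has two components, contained in $c+[R-B,R]$ and $c-[R-B,R]$.

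In both cases $|\Psi-q|\le B$. Consequently,
$$|\Psi(\tau)-\Psi(0)|\ge K-2B(\beta)-o(1). \tag{23}$$

*Step 3 (Speed of $\Psi$).* Let $I$ be a time interval of length at most $\sqrt\varepsilon$. By (21), $|Q_{t_0}(q(t))|\le1+O(\sqrt\varepsilon)<H$ for all $t_0,t\in I$. Linearizing a smooth function of the coefficients at $t_0$ causes an error $O(\varepsilon)$ in its increment over $I$. In the formulas below, $c,\delta,R,B$ are evaluated at $t_0$.

(i) Suppose that $R\le B$ at some $t_0\in I$. Then $|c-q(t)|\le B$ on $I$. By (22),
$$\Delta c=-\frac{\Delta Q'(c)}\delta+O(\varepsilon)=\frac1\delta\int_I\tilde\omega\,\frac{(c-q)^{m-1}}{(m-1)!}\,dt+O(\varepsilon).$$
By (P1) and (19), we may replace $(c-q)^{m-1}$ by $B^{m-1}P_{m-1}((c-q)/B)$. This gives
$$|\Delta c|\le V(\delta)|I|+O(\varepsilon).$$

(ii) Suppose that $R\ge B$ at some $t_0\in I$. Then $A\le-H$, so $|q(t)-c|$ is bounded away from zero on $I$. The vertex moves by only $O(\sqrt\varepsilon)$, so the sign in $\Psi$ is constant on $I$. By symmetry, take it to be positive. Then $u=c+R-q(t)$ lies in $[0,B]$.

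To first order,
$$\Delta(c+R)=-\frac{\Delta Q(c+R)}{\delta R},\qquad\Delta B=-\frac{B\,\Delta Q''}{2\delta}.$$
Thus (22) gives
$$\Delta(c+R-B)=\frac1\delta\int_I\tilde\omega\,g(u)\,dt+O(\varepsilon),\qquad g(u)=\frac{u^m}{m!\,R}-\frac{B\,u^{m-2}}{2\,(m-2)!}.$$
On $[0,B]$ we have $g^{(m-2)}(u)=u^2/(2R)-B/2\in[-B/2,0]$. If $m=2$, this says $|g|\le B/2\le\delta V(\delta)$. If $m\ge3$, then (P2) supplies a polynomial of degree at most $m-3$ whose distance from $g$ is at most
$$\frac{4^{2-m}B^{m-1}}{(m-2)!}=(m-1)2^{2-m}\,\delta V(\delta)\le\delta V(\delta).$$
By (19), this polynomial contributes only $O(\varepsilon)$. Hence
$$|\Delta(c+R-B)|\le V(\delta)|I|+O(\varepsilon).$$

If $R<B$ throughout $I$, then (i) bounds $\Delta\Psi$. If $R>B$ throughout $I$, then (ii) does. Otherwise $R=B$ at some time and both apply. In that case $\Psi$ is the maximum, or for the negative sign the minimum, of the two estimated quantities. In every case, using (21),
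$$|\Delta\Psi|\le V(\delta_j)|I|+O(\varepsilon).$$
Summing over $O(\varepsilon^{-1/2})$ intervals and using (23) proves (17).

*Step 4 (Summation).* The total duration satisfies $\varepsilon^{m-1}T\ge\sum_j\varepsilon\tau_j/\sigma$, where $\tau_j$ is the scaled duration of $J_j$. Each window has length $K\varepsilon$. By (17) and convergence of Riemann sums,
$$\liminf_{\rho\to0}\rho^{(m-1)/2}T_{\rm r}(\rho)\ge\Big(1-\frac{2B(\beta)}K\Big)\frac{(m-1)!}{2\sigma H^{(m-1)/2}}\int_0^{\theta^g}(|k|-\bar k-\beta)_+^{(m+1)/2}\,d\theta .$$
Let $K\to\infty$, then $H\to1$ and $\beta\to0$. ∎

### F. Proof of Theorem 2 and Corollary 1

*Step 1 (Upper bound).* Suppose that a causal controller succeeds at speed $w$. Build a reference inductively by setting $\dot r=w\,\mathbf n(\psi(j\rho))$ on $[j\rho,(j+1)\rho)$. Causality makes this well defined.

Since $\dot\psi$ is bounded and $\zeta_1=\psi+O(\rho)$, we have $\mathbf n(\zeta_1)\cdot\dot r\ge(1-O(\rho))w$. By (15),
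$$\dot W_m\le(1+O(\rho))\frac{\sigma\rho^m}{C_m}-(1-O(\rho))\,w .$$
But $W_m=\zeta_0+O(\rho^2)$ stays bounded for all time. Therefore $w\le(1+O(\rho))\sigma\rho^m/C_m$.

*Step 2 (Lower bound).* Fix $\beta\in(0,1)$, and choose joint angles $\phi^*$ strictly inside the limits with $\omega^{\max}b\ge(1-\beta)\sigma$. Set
$$a=(1-\beta)\rho,\qquad\Delta t=\sqrt\rho,\qquad w=(1-\beta)^{m+2}\sigma\rho^m/C_m,\qquad t_j=j\Delta t.$$
The robot starts at $(r(0),0,\phi^*)$ and waits until $t_1$. At each time $t_j$, $j\ge1$, it shuffles from $(r(t_{j-1}),0,\phi^*)$ to $(r(t_j),0,\phi^*)$, using Lemma 2 with $n=m$.

The two positions differ by at most $w\Delta t$. Hence $s=O(w\Delta t)$, $|D_0|\le w\Delta t/a^m$, and $D_i=O(\rho\Delta t)$ for $i\ge1$. By (7), for small $\rho$ the shuffle takes at most
$$(1-\beta)\Delta t+O(\rho)<\Delta t,$$
so it ends before the next sample. At all times,
$$\|p-r\|\le a+O(\rho^m\Delta t)<\rho .$$
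Letting $\beta\to0$ proves (10).

*Step 3 (Corollary).* Choose $\beta$ with $(1-\beta)^{m+2}\ge\lambda$. Step 2 gives $p(t)\in\mathbb B[r(t),\rho]\subset\mathcal F(t)$ for all $t$. Once the reference is at rest, it is sampled within one period and reached within the next. ∎
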